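\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\win}{\mathit{win}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\Resp}{\mathit{Resp}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\FVS}{\textsc{\#MinFVS}}

\title{Backward Responsibility in Subexponential Time\\ for Fixed $\omega$-Regular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

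\begin{abstract}
Backward responsibility explains a counterexample by giving each state of a transition system a Shapley value, which is derived from one graph game per set of states. Baier, Klatt, Kl\"uppelholz, Korn and Lehmann showed that the pessimistic version is NP-hard and \#P-hard for reachability, B\"uchi and parity objectives. On a system with $n$ states, the known exact algorithms examine up to $2^n$ sets.

This paper computes all responsibility values exactly in time $2^{o(n)}$ for every fixed $\omega$-regular objective. This includes safety, reachability and B\"uchi objectives, and parity objectives with a fixed number of colours. The transition relation is unrestricted. The proof is a deterministic reduction to counting minimum directed feedback vertex sets, for which a recent preprint gives a subexponential algorithm. The reduction expresses the winner of a game as an Euler characteristic and uses a new sparsification lemma for linear orders.
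\end{abstract}

\section{Introduction}

A counterexample shows that a system can fail, but it does not say which of the system's decisions made the failure possible. Responsibility values supply this information. A set of states is considered sufficient if controlling it allows the specification to be enforced, and the Shapley value \cite{Shapley} distributes the credit among individual states.

Mascle et al.\ \cite{Mascle} introduced this idea for temporal specifications. The backward version, which refers to a given counterexample, was defined for safety objectives in \cite{Safety} and lifted to groups of states in \cite{Actors}. Baier, Klatt, Kl\"uppelholz, Korn and Lehmann \cite{Beyond} classified its complexity for reachability, B\"uchi and parity objectives. In the pessimistic setting, deciding whether a state is responsible is NP-complete, and counting its switching pairs is \#P-complete. They also proposed a refinement algorithm that performs well when few states are responsible. In the worst case it still enumerates all $2^n$ coalitions. Bahmani et al.\ \cite{Random} proved \#P-hardness for a related quantity, the probability of winning a game whose vertices receive random owners.

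Recent preprints give subexponential algorithms for 3-SAT \cite{ETH1,ETH2}, and counting algorithms have followed \cite{WuWang,Ring}. The closest work to ours is \cite{Ring}, which counts directed feedback vertex sets, directed vertex cuts and sets reachable from a root in subexponential time. These properties concern the paths of a single graph. Three obstacles separate them from responsibility. Two players alternate, and each may choose among quadratically many transitions. Writing down a strategy or a progress measure takes $\Theta(n\log n)$ bits rather than $O(n)$. Finally, every winning coalition must be counted once, however many winning strategies it has.

\paragraph{Contribution.}
We overcome these obstacles and obtain the following results.
\begin{itemize}
\item For every fixed $\omega$-regular objective, all pessimistic, optimistic and forward responsibility values can be computed exactly in time $2^{o(n)}$ (Theorem~\ref{thm:main}). This bounds the positivity, threshold and computation problems of \cite{Beyond} at once. We know of no earlier bound $c^n$ with $c<2$ for the pessimistic problems on general systems.
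\item The bound follows from a deterministic reduction (Theorem~\ref{thm:reduction}) and the counting algorithm of \cite{Ring}. The reduction does not depend on any of the recent preprints. Its main tool is a sparsification lemma for the minima of a set family under an unknown linear order (Lemma~\ref{lem:sparse}).
\item Once the $r$ responsible states are known, their pessimistic values for a fixed objective can be computed in time $2^{o(r)}n^{O(1)}$ (Corollary~\ref{cor:refine}).
\end{itemize}
For parity objectives, the subexponential bound requires a fixed number of colours. We claim no improvement when that number is unrestricted.

Several ingredients are classical. Our potentials come from the translation of parity games into mean-payoff games \cite{Jurdzinski}, and their geometry is known from tropical convexity \cite{AGG,DS}. The link between acyclicity and graphic arrangements goes back to \cite{GZ}. The sparsification lemma has the form of the one for $k$-CNF formulas \cite{IPZ}. Its proof uses a greedy scan in the style of Kleitman and Winston \cite{KW}, and discards edges much as the spanning tree algorithm of \cite{KKT} does.

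\section{Preliminaries}

We write $[\psi]$ for the truth value of a condition $\psi$. Boolean circuits have fan-in at most two.

\paragraph{Transition systems.}
A \emph{transition system} $\mathcal T=(S,\to,\sinit)$ has $n=|S|$ states, each with at least one successor. An \emph{$\omega$-regular objective} is given by a labelling of the states and a deterministic parity automaton that reads the labels along a run. The automaton has $q$ states, and its transitions have colours in $\{0,\dots,d\}$. It accepts if the greatest colour seen infinitely often is even. The objective is \emph{fixed} if $q$ and $d$ are bounded by constants. Safety, reachability and B\"uchi objectives need only $q,d\le2$. A parity objective with colours up to $d$ needs only $q=1$.

\paragraph{Graph games.}
The players are Sat and Unsat, and strategies may use memory. In a parity game, each player has a positional strategy that wins from all vertices of that player's winning region and stays inside it \cite{EJ}.

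\paragraph{Shapley values.}
For a monotone function $\gamma\colon2^S\to\{0,1\}$, a pair $(C,s)$ is \emph{switching} if $\gamma(C)=0$ and $\gamma(C\cup\{s\})=1$. If $b_j(s)$ is the number of switching pairs $(C,s)$ with $|C|=j$, the \emph{Shapley value} of $s$ is
\begin{equation}\label{eq:shapley}
\sum_{j=0}^{n-1}\frac{j!\,(n-j-1)!}{n!}\,b_j(s).
\end{equation}

\paragraph{Feedback vertex sets.}
A \emph{feedback vertex set} of a digraph is a set of vertices whose removal leaves no directed cycle. The problem \FVS{} asks for the minimum size of such a set and for the number of such sets of that size. We use the following consequence of \cite[Corollary~6.4]{Ring}, obtained by giving every vertex cost one.

\begin{theorem}[\cite{Ring}]\label{thm:oracle}
\FVS{} can be solved in time $2^{o(M)}$ on digraphs with $M$ vertices.
\end{theorem}

\paragraph{Euler characteristic.}
A subset of $\R^N$ is \emph{semilinear} if it is a finite Boolean combination of half-spaces. Let $\chi$ denote the Euler characteristic with compact supports. It extends linearly to integer combinations of indicator functions of semilinear sets \cite{Schapira}. We use three standard facts.
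\begin{enumerate}[label=(E\arabic*)]
\item A non-empty, relatively open convex polyhedron $P$ has $\chi(P)=(-1)^{\dim P}$.
\item A closed polyhedral cone that is not a linear subspace has $\chi=0$.
\item A non-empty, open, contractible semilinear subset of $\R^N$ has $\chi=(-1)^N$.
\end{enumerate}
Fact (E2) is Euler's relation for cones, and (E3) follows from Poincar\'e duality \cite[Theorem~3.35]{Hatcher}.

\section{Responsibility using switch games}\label{sec:switch}

This section recalls the notions of responsibility from \cite{Mascle,Safety,Beyond} and puts them into a common form. Let $\rho$ be a simple lasso-shaped run that violates the objective.

\begin{definition}[Responsibility values]
Let $C\subseteq S$. In the \emph{pessimistic game} for $C$, Sat controls $C$ and Unsat controls $S\setminus C$. States on $\rho$ that are not in $C$ are \emph{engraved}: they keep only the transitions taken by $\rho$. The \emph{optimistic game} differs in that Sat also controls all states off $\rho$. The \emph{forward game} is the pessimistic game without engraving.

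In each setting, let $\gamma(C)=1$ if Sat can enforce the objective from $\sinit$, and $\gamma(C)=0$ otherwise. The \emph{responsibility value} $\Resp(s)$ is the Shapley value of $s$ for $\gamma$.
\end{definition}

The \emph{positivity} and \emph{threshold} problems ask whether $\Resp(s)$ exceeds $0$ or a given rational number, respectively. The \emph{computation} problem asks for $\Resp(s)$ or for the number of switching pairs of $s$. All of them are solved by computing the numbers $b_j(s)$.

\begin{definition}[Switch game]
A \emph{switch game} consists of a set $V$ of $N$ vertices, an initial vertex $v_0$, a colouring $c\colon V\to\{0,\dots,d\}$, and non-empty sets $S^0(v),S^1(v)\subseteq V$ for each $v\in V$. An \emph{ownership vector} $x\in\{0,1\}^V$ turns it into a parity game. If $x_v=1$, Sat moves from $v$ to a vertex of $S^1(v)$. If $x_v=0$, Unsat moves from $v$ to a vertex of $S^0(v)$. We write $\Win(x)$ for Sat's winning region and put $\win(x)=[v_0\in\Win(x)]$.
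\end{definition}

The product of $\mathcal T$ with the automaton is a switch game with $N=qn$. A vertex $(s,p)$ has the colour of the transition that the automaton takes from $p$ on the label of $s$. The set $S^1(s,p)$ comes from all transitions of $s$. The set $S^0(s,p)$ comes from the transitions that $s$ keeps when it is not in $C$. Then
\begin{equation}\label{eq:gamma}
\gamma(C)=\win(x^C),
\end{equation}
where $x^C_{(s,p)}=[s\in C]$ in the pessimistic and forward settings, and $x^C_{(s,p)}=[s\in C\text{ or }s\notin\rho]$ in the optimistic setting.

\section{Complexity of computing responsibility}

This section proves the following two theorems. Table~\ref{tab:overview} compares them with the earlier bounds.

\begin{theorem}[Reduction]\label{thm:reduction}
There is a deterministic algorithm that, given an integer $k\ge2$ and an instance in any of the three settings, computes all numbers $b_j(s)$. With $N=qn$, it runs in time $2^{O(N\log k/k)}$ times a polynomial in $k$ and the input size. It uses an oracle for \FVS{} on digraphs with $O(k^2(d+1)N)$ vertices. The hidden constants are absolute.
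\end{theorem}

\begin{theorem}[Subexponential responsibility computation]\label{thm:main}
For every fixed $\omega$-regular objective, all pessimistic, optimistic and forward responsibility values of a transition system with $n$ states, and all numbers of switching pairs, can be computed exactly in time $2^{o(n)}$.
\end{theorem}

\begin{table}[t]
\centering
\caption{Pessimistic backward responsibility. The completeness results are from \cite{Safety,Beyond}. The times apply to positivity, threshold and computation.}
\label{tab:overview}
\begin{tabular}{lcccc}
\toprule
& Positivity & Computation & Enumeration & Theorem~\ref{thm:main}\\
\midrule
Safety & NP & \#P & $2^nn^{O(1)}$ & $2^{o(n)}$\\
Reachability & NP & \#P & $2^nn^{O(1)}$ & $2^{o(n)}$\\
B\"uchi & NP & \#P & $2^nn^{O(1)}$ & $2^{o(n)}$\\
Parity, fixed $d\ge2$ & NP & \#P & $2^nn^{O(1)}$ & $2^{o(n)}$\\
\bottomrule
\end{tabular}
\end{table}

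We first express $\win(x)$ through sets of real potentials. We then cut the space of potentials into few pieces, in each of which only linearly many comparisons matter. Finally, we evaluate each piece by counting acyclic subgraphs. Throughout, fix a switch game and an enumeration of $V$.

\subsection{Winning regions as Euler characteristics}

Put $w(v)=N^{c(v)}$ if $c(v)$ is odd and $w(v)=-N^{c(v)}$ if $c(v)$ is even. A simple cycle has at most $N$ vertices. Its total weight is therefore negative if its greatest colour is even, and positive otherwise.

\begin{definition}[Valid potentials]
For $W\subseteq V$ and $y\in\R^V$, let $\prec_{W,y}$ be the linear order on $V$ that puts $W$ before $V\setminus W$, sorts each side by increasing $y$, and breaks ties by the enumeration. Given $x$, let $\nxt(v)$ be the least element of $S^1(v)$ if $x_v=1$, and the greatest element of $S^0(v)$ if $x_v=0$. The set $P(x,W)$ of \emph{valid potentials} contains all $y$ such that, for every $v$,
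\begin{align}
&v\in W\iff\nxt(v)\in W,\label{eq:side}\\
&y_v>w(v)+y_{\nxt(v)}\ \text{ if }v\in W,\qquad y_v<w(v)+y_{\nxt(v)}\ \text{ if }v\notin W.\label{eq:pot}
\end{align}
\end{definition}

\begin{example}
Let Sat own $v$, with successors $a$ and $b$ that have only self-loops, and let all three colours be $0$. Then $P(x,V)$ is the union of the open half-spaces $y_v>y_a-1$ and $y_v>y_b-1$, one for each winning strategy. Their intersection compensates for the double count: $\chi(P(x,V))=(-1)+(-1)-(-1)=(-1)^3$.
\end{example}

\begin{lemma}\label{lem:euler}
For all $x$ and $W$, we have $\chi(P(x,W))=(-1)^N\,[W=\Win(x)]$.
\end{lemma}

\begin{proof}
Suppose that $y\in P(x,W)$, and let Sat move from each of her vertices $v\in W$ to $\nxt(v)$. By \eqref{eq:side} and the definition of the order, a play from $W$ then stays in $W$. Each of its moves $v\to t$ satisfies $y_v>w(v)+y_{\nxt(v)}\ge w(v)+y_t$. All cycles consistent with this strategy thus have negative weight, so $W\subseteq\Win(x)$. Symmetrically, Unsat wins from $V\setminus W$. Hence $P(x,W)=\varnothing$ unless $W=\Win(x)$.

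Now let $W=\Win(x)$. Each player can stay in his or her own winning region, and the opponent cannot leave it. So \eqref{eq:side} holds for every $y$. For $v\in W$, the number $y_{\nxt(v)}$ is the minimum of $y$ on $S^1(v)\cap W$ if $x_v=1$, and the maximum of $y$ on $S^0(v)\subseteq W$ if $x_v=0$. Similarly, for $v\notin W$ it depends only on coordinates outside $W$. Thus $P(x,W)=P_1\times P_0$ with $P_1\subseteq\R^W$ and $P_0\subseteq\R^{V\setminus W}$. We show that $P_1$ is open, non-empty and contractible; this is trivial if $W=\varnothing$.

We have $P_1=\{y\mid y_v>F_v(y)\text{ for all }v\in W\}$, where each $F_v$ is continuous, monotone and commutes with adding a constant. Therefore $P_1$ is open and is closed under adding constants and under coordinatewise minima.

Fix a positional winning strategy of Sat on $W$, and give a move from $v$ the weight $w(v)+1/(2N)$. Cycles consistent with the strategy still have negative weight. Let $y^*_v$ be the greatest weight of a finite, possibly empty, path from $v$ consistent with the strategy. Then $y^*_v>w(v)+y^*_t$ for every consistent move $v\to t$, so $y^*\in P_1$.

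With $K(y)=\max_v|y_v-y^*_v|$, the map
\[
(y,\theta)\longmapsto\min\bigl(y+\theta K(y),\ y^*+(1-\theta)K(y)\bigr),\qquad 0\le\theta\le1,
\]
is continuous and takes values in $P_1$. It equals $y$ at $\theta=0$ and $y^*$ at $\theta=1$, so $P_1$ is contractible. After negating $y$ and $w$ and exchanging the players, the same argument applies to $P_0$. Now (E3) gives the claim.
\end{proof}

\subsection{Sparsifying the choice of successors}

The vertex $\nxt(v)$ may be any of $N$ successors. We reduce this to a list of constant length, at the price of a small exponential number of cases. The first step generalises the fact that an acyclic orientation is determined by its out-degrees.

\begin{lemma}[Few selections]\label{lem:select}
Let $M_1,\dots,M_p$ be multisets over a set $Z$ of $r$ elements. Let $k_j\le|M_j|$ and $K=\sum_jk_j$. A \emph{selection} picks a sub-multiset of size $k_j$ from each $M_j$. A linear order on $Z$ \emph{induces} the selection of the $k_j$ least members of each $M_j$. In time $\binom{K+r}{r}$ times a polynomial, one can compute at most $\binom{K+r}{r}$ selections that include all induced ones.
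\end{lemma}

\begin{proof}
The \emph{score vector} of a selection records how often each element of $Z$ is picked in total. There are at most $\binom{K+r}{r}$ such vectors. Given an order, weight each element by its position. The induced selection is the unique selection of minimum total weight, and the total weight depends only on the score vector. An induced selection is therefore the only selection with its score vector. For each vector, a maximum flow computation finds a selection with that vector if one exists.
\end{proof}

By reversing the order, the lemma also applies to greatest members.

\begin{lemma}[Sparsification of minima]\label{lem:sparse}
Let $k\ge2$, and let $S_1,\dots,S_m$ be non-empty subsets of a set $V$, where $m,|V|\le N$. In time $2^{O(N\log k/k)}N^{O(1)}$ one can compute a list of $2^{O(N\log k/k)}$ \emph{cells} with the following properties.
\begin{enumerate}[label=(\alph*)]
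\item A cell consists of a CNF formula $\varphi$ with $O(kN)$ occurrences of atoms $u\prec t$, and of non-empty sets $L_i\subseteq S_i$ of size at most $k$.
\item Every linear order $\prec$ on $V$ satisfies the formula of exactly one cell. For this cell, $\min_\prec S_i\in L_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $N$. If $N<k$, a single cell with $\varphi=\mathit{true}$ and $L_i=S_i$ suffices. Let $N\ge k$.

\emph{The fingerprint of an order.}
Fix $\prec$ and put $\mu_i=\min_\prec S_i$. Compare pairs $(t,i)$ lexicographically, first by $\prec$ and then by the index. Write $i\sqsubset j$ if $(\mu_i,i)<(\mu_j,j)$, and add a symbol $\bot$ below all indices.

Scan the indices in decreasing $\sqsubset$-order, starting with no element of $V$ covered. If $S_i$ has at least $k$ uncovered elements, call $i$ a \emph{pivot} and cover $S_i$. The set $A$ of pivots has size at most $N/k$. For $t\in V$, let $\ell(t)$ be the greatest member of $\{a\in A\mid t\in S_a\}\cup\{\bot\}$. Then:
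\begin{itemize}
\item[(P)] every $a\in A$ equals $\ell(t)$ for at least $k$ elements $t$;
\item[(Q)] for every $i\notin A$, fewer than $k$ elements $t\in S_i$ have $\ell(t)\sqsubset i$.
\end{itemize}
Conversely, suppose that a set $A$, with $\ell$ defined from it in this way, satisfies (P) and (Q). Then downward induction along $\sqsubset$ shows that the scan chooses exactly $A$.

Let $I=\{i\notin A\mid |S_i|\ge k\}$. For $i\in I$, let $u_i$ be the $k$-th least member of the multiset $\{\ell(t)\mid t\in S_i\}$, and let $K_i=\{t\in S_i\mid\ell(t)\sqsubset u_i\}$. By (Q) we have $i\sqsubset u_i$, so $u_i\in A$. By construction,
\begin{equation}\label{eq:rank}
|K_i|<k\le|K_i|+|\{t\in S_i\mid\ell(t)=u_i\}|.
\end{equation}
The \emph{fingerprint} of $\prec$ is the tuple $\bigl(A,(\mu_a)_{a\in A},\ell,(u_i,K_i)_{i\in I}\bigr)$. It determines the lists
\[
L_i=\begin{cases}
\{\mu_i\}&\text{if }i\in A,\\
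K_i\cup(\{\mu_{u_i}\}\cap S_i)&\text{if }i\in I,\\
S_i&\text{otherwise.}
\end{cases}
\]
Each list has at most $k$ elements and contains $\mu_i$. To see the latter, let $i\in I$ and $\mu_i\notin K_i$, and put $a=\ell(\mu_i)$. Then $i\sqsubset u_i\sqsubseteq a$ and $\mu_i\in S_a$. Hence $\mu_i\preceq\mu_{u_i}\preceq\mu_a\preceq\mu_i$, so $\mu_i=\mu_{u_i}$.

\emph{Enumerating fingerprints.}
Enumerate $A$ and $Z=\{\mu_a\mid a\in A\}$, which have at most $(ek)^{N/k}$ possibilities each. Then apply Lemma~\ref{lem:select} four times in succession, to enumerate
\begin{enumerate}[label=(\roman*)]
\item the elements $\mu_a$, as least members of the sets $S_a\cap Z$;
\item the values $\ell(t)$, as greatest members of the sets $\{a\in A\mid t\in S_a\}\cup\{\bot\}$;
\item for each $i\in I$, the $k$ least members of the multiset $\{\ell(t)\mid t\in S_i\}$;
\item the values $u_i$, as greatest members of the multisets chosen in (iii).
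\end{enumerate}
The set $K_i$ consists of those $t\in S_i$ whose value $\ell(t)$ occurs in (iii) and differs from $u_i$. In each application, $r\le2N/k$ and $K\le kN$, so $\binom{K+r}{r}=2^{O(N\log k/k)}$.

Remove duplicates, and keep only the tuples that satisfy (P), \eqref{eq:rank}, and $u_i\in A$ and $L_i\ne\varnothing$ for all $i\in I$. Call them \emph{candidates}. There are $2^{O(N\log k/k)}$ candidates, and every fingerprint is one of them.

\emph{Recognising a fingerprint.}
Fix a candidate. Given an order $\prec$, define $\sqsubset$ on $A\cup\{\bot\}$ using the elements $\mu_a$ named by the candidate. We claim that the candidate is the fingerprint of $\prec$ if and only if the following conditions hold.
\begin{enumerate}[label=(C\arabic*)]
\item For $a\in A$ and $t\in S_a$, we have $a\sqsubseteq\ell(t)$. For $i\in I$, we have $\ell(t)\sqsubset u_i$ if $t\in K_i$, and $u_i\sqsubseteq\ell(t)$ if $t\in S_i\setminus K_i$.
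\item Whenever $\ell(t)\ne\bot$, we have $\mu_{\ell(t)}\preceq t$.
\item For every $i\in I$, some $t\in L_i$ satisfies $(t,i)<(\mu_{u_i},u_i)$.
\end{enumerate}
The fingerprint satisfies these conditions, with $t=\mu_i$ in (C3). Conversely, assume that they hold. By (C1) and (C2), every $t\in S_a$ satisfies $\mu_a\preceq\mu_{\ell(t)}\preceq t$. So $\mu_a$ is the true minimum of $S_a$, and $\sqsubset$ agrees on $A$ with the true order of the indices. By (C1), $\ell$ is the function defined from $A$. By (C3), $i\sqsubset u_i$ in the true order for all $i\in I$. Thus (C1) puts every $t\in S_i$ with $\ell(t)\sqsubset i$ into $K_i$. This gives (Q), which is trivial for indices outside $A\cup I$. Together with (P), it shows that $A$ is the set of pivots. Finally, (C1) and \eqref{eq:rank} identify $u_i$ and $K_i$. This proves the claim.

\emph{Forming the cells.}
Each comparison in (C1)--(C3) is a constant or an atom. Conditions (C2) and (C3) form a CNF with at most $(k+1)N$ occurrences of atoms. Condition (C1) may contain many more, but all its atoms compare elements of $Z$.

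Discard the candidate if (C1) contains a false constant. Otherwise, for $z\in Z$ let $T_z$ be the set of all $z'$ for which (C1) demands $z\prec z'$. Apply the induction hypothesis to the non-empty sets $T_z$, with ground set $Z$ and parameter $\lfloor N/k\rfloor$. For each resulting cell, with formula $\varphi'$ and lists $L'_z$, output a cell with the lists $L_i$ of the candidate and the formula
\[
\text{(C2)}\ \wedge\ \text{(C3)}\ \wedge\ \varphi'\ \wedge\ \bigwedge_z\ \bigwedge_{z'\in L'_z}z\prec z'.
\]
If $\varphi'$ holds, then $\min_\prec T_z\in L'_z\subseteq T_z$, so the last conjunction is equivalent to (C1). An order therefore satisfies the formula exactly when the candidate is its fingerprint and its restriction to $Z$ satisfies $\varphi'$. This proves (b).

This level of the recursion contributes at most $(k+2)N$ occurrences of atoms, and a factor $2^{O(N\log k/k)}$ to the number of cells. The parameter shrinks by a factor of at least $k\ge2$ per level. Summing the geometric series gives the stated bounds.
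\end{proof}

\subsection{Counting with acyclicity}

We now introduce a class of functions that the oracle can sum.

\begin{definition}[Acyclicity sum]
An \emph{acyclicity sum} is a function of a bit vector $x$ of the form
\[
f(x)=\sum_z g(x,z)\,[H(x,z)\text{ is acyclic}].
\]
Here $z$ ranges over bit vectors of a fixed length, $g$ takes values in $\{-1,0,1\}$, and $H(x,z)$ is a subgraph of a fixed directed multigraph. A Boolean circuit computes $g$ and the presence of each arc. The \emph{size} is the total number of inputs, gates, vertices and arcs.
\end{definition}

A product of acyclicity sums is again one: use disjoint auxiliary variables and take the disjoint union of the graphs. The sizes add, up to a constant per factor. We may also sum over some of the variables, substitute circuit outputs for variables, and multiply by a condition computed by a circuit.

\begin{lemma}\label{lem:oracle}
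For an acyclicity sum $f$ of size $M$, the number $\sum_xf(x)$ can be computed in polynomial time with two calls to \FVS{} on digraphs with $O(M)$ vertices.
\end{lemma}

\begin{proof}
Count the terms with $g=1$ and those with $g=-1$ separately. In each case we must count the inputs of a circuit for which an output node is $1$ and $H$ is acyclic. We build a digraph whose vertices are partitioned into groups.
\begin{itemize}
\item Each node of the circuit has a group, consisting of the assignments to the node and its predecessors that respect its gate. For the output node, only assignments that give it the value $1$ are included.
\item Each vertex $h$ of $H$ has the group $\{h\}$.
\item Each potential arc $e=(h,h')$ has a group $\{e_0,e_1\}$, where $e_b$ assigns $b$ to the node that controls $e$. We add the arcs $h\to e_1\to h'$.
\end{itemize}
Join two vertices by a cycle of length two if they belong to the same group or assign different values to some node.

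Let $G$ be the number of groups. An acyclic induced subgraph has at most one vertex per group. A choice of one vertex per group without conflicts describes the computation on a unique accepted input. The subgraph it induces is a subdivision of $H$ together with isolated vertices. So the inputs to be counted correspond bijectively to the acyclic induced subgraphs with $G$ vertices. If there are any, their complements are exactly the minimum feedback vertex sets. The minimum size tells us whether there are any.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $(u_1,t_1),\dots,(u_m,t_m)$ be pairs of vertices of $V$. Let input bits specify a set $R_i\subseteq\{<,=,>\}$ for each pair. Let $Y$ be the set of all $y\in\R^V$ such that, for each $i$, the relation between $y_{u_i}$ and $y_{t_i}$ belongs to $R_i$. Then $\chi(Y)$ is an acyclicity sum of size $O(N+m)$.
\end{lemma}

\begin{proof}
We have $[y_u=y_t]=1-[y_u<y_t]-[y_u>y_t]$. Each of the $m$ conditions is therefore a combination of $1$, $[y_u<y_t]$ and $[y_u>y_t]$ with coefficients in $\{-1,0,1\}$. Expand their product, using two auxiliary bits per pair to name the chosen summand. Each term is the indicator of a set given by strict comparisons. This set is empty if the comparisons contain a cycle. Otherwise it is non-empty, open and convex, so its Euler characteristic is $(-1)^N$ by (E1).
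\end{proof}

\begin{lemma}\label{lem:cyclic}
Let input bits specify sets $T\subseteq B$ of arcs of a fixed multigraph on $V$ with $m$ arcs. The function
$[T\text{ is the set of arcs that lie on cycles of }B]$
is an acyclicity sum of size $O(N+m)$.
\end{lemma}

\begin{proof}
Consider the sets
\begin{align*}
Y_1&=\{y\mid y_u\ge y_t\text{ for }(u,t)\in T\},\\
Y_2&=\{y\mid y_u=y_t\text{ for }(u,t)\in T,\text{ and }y_u>y_t\text{ for }(u,t)\in B\setminus T\}.
\end{align*}
By Lemma~\ref{lem:signs}, it suffices to show that the function equals $\chi(Y_1)\chi(Y_2)$. Let $r$ be the number of weakly connected components of $(V,T)$.

If every arc of $T$ lies on a cycle of $T$, then $Y_1$ is a subspace of dimension $r$. If some $(u,t)\in T$ does not, then the indicator vector of the vertices that reach $u$ in $T$ belongs to $Y_1$, and its negative does not. In that case $\chi(Y_1)=0$ by (E2). The set $Y_2$ is either empty or relatively open and convex of dimension $r$.

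By (E1), the product is therefore $1$ if all arcs of $T$ lie on cycles of $T$ and $Y_2\ne\varnothing$, and it is $0$ otherwise. If $Y_2\ne\varnothing$, no arc of $B\setminus T$ lies on a cycle of $B$. So the two conditions force $T$ to be the set of arcs on cycles of $B$. Conversely, this set satisfies both conditions: for the second, order the strongly connected components topologically.
\end{proof}

\subsection{Computing the responsibility values}

\begin{proposition}\label{prop:win}
Given $k\ge2$ and a switch game, one can compute $2^{O(N\log k/k)}$ acyclicity sums, each of size $O(k^2(d+1)N)$, whose sum is the function $\win$. The time needed is $2^{O(N\log k/k)}$ times a polynomial.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:euler},
\begin{equation}\label{eq:win}
\win(x)=(-1)^N\sum_{W\ni v_0}\chi(P(x,W)).
\end{equation}
Apply Lemma~\ref{lem:sparse} to the sets $S^1(v)$. Apply it again, for the reversed order, to the sets $S^0(v)$. Combine the two results by taking all pairs of cells. Every linear order satisfies the formula $\varphi$ of exactly one combined cell. The lists $L^1(v)$ and $L^0(v)$ of this cell contain the least element of $S^1(v)$ and the greatest element of $S^0(v)$, respectively. We construct one acyclicity sum per combined cell.

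\emph{Decomposing the potentials.}
Fix a combined cell. Let $E$ be the set of pairs of distinct vertices that form an atom of $\varphi$ or lie in a common list. Then $|E|=O(k^2N)$.

Given $W$, a \emph{sign vector} $\sigma$ assigns one of $<,=,>$ to each pair in $E$ whose two vertices lie on the same side of $W$. Let $Y(\sigma)$ be the set of all $y$ whose coordinates compare as $\sigma$ prescribes. For $y\in Y(\sigma)$, the outcome of $\prec_{W,y}$ on every pair in $E$ depends only on $W$ and $\sigma$. Use these outcomes to evaluate $\varphi$, and to compute $\nxt(v)$ by scanning $L^{x_v}(v)$ for its least or greatest element. Call $(x,W,\sigma)$ \emph{admissible} if $v_0\in W$ and both $\varphi$ and \eqref{eq:side} hold. A circuit of size $O(k^2N)$ computes all of this.

For an admissible triple, let $Q(x,W,\sigma)$ be the set of all $y\in Y(\sigma)$ that satisfy \eqref{eq:pot} for this choice of $\nxt$. Since $\varphi$ holds, the choice agrees on $Y(\sigma)$ with the original definition of $\nxt$. For $W\ni v_0$, the set $P(x,W)$ is thus the disjoint union of the sets $Q(x,W,\sigma)$, over all combined cells and all admissible $\sigma$.

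Each set $Q=Q(x,W,\sigma)$ is convex and open in $Y(\sigma)$. By (E1),
\begin{equation}\label{eq:piece}
\chi(Q)=[Q\ne\varnothing]\cdot\chi(Y(\sigma)).
\end{equation}
The second factor is an acyclicity sum by Lemma~\ref{lem:signs}. It remains to treat the first.

\emph{Testing a piece for emptiness.}
The set $Q$ is given by difference constraints. Represent $y_u>y_t+\beta$ by a strict arc $u\to t$ of weight $\beta$. Represent $y_u=y_t$ by two opposite non-strict arcs of weight $0$. Such a system is infeasible exactly when some simple cycle has positive weight, or has weight $0$ and contains a strict arc.

Give the arcs that come from $\sigma$ \emph{rank} $0$, and call the strict ones \emph{bad}. Condition \eqref{eq:pot} yields an arc $v\to\nxt(v)$ of weight $w(v)$ for $v\in W$, and an arc $\nxt(v)\to v$ of weight $-w(v)$ for $v\notin W$. Give this arc rank $c(v)+1$, and call it \emph{bad} if its weight is positive.

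No arc joins $W$ to its complement. On any cycle, arcs of equal rank therefore have equal weight. A simple cycle has at most $N$ arcs. If it contains an arc of positive rank, its weight is thus non-zero and has the sign of its arcs of greatest rank. Consequently, $Q=\varnothing$ if and only if some bad arc lies on a cycle that has no arc of greater rank.

Let $B_j$ be the set of arcs of rank at most $j$. We obtain
\[
[Q\ne\varnothing]=\prod_{j=0}^{d+1}\ \sum_{T\subseteq B_j}[T\text{ is the set of arcs on cycles of }B_j]\,[T\text{ has no bad arc of rank }j].
\]
All arcs come from a fixed set of $O(k^2N)$ potential arcs. A circuit of size $O(k^2N)$ determines from $(x,W,\sigma)$ which of them are present and which are bad. By Lemma~\ref{lem:cyclic}, the displayed expression is an acyclicity sum of size $O(k^2(d+1)N)$.

Finally, multiply \eqref{eq:piece} by $(-1)^N$ and by the admissibility test, and sum over $W$ and $\sigma$. Here $\sigma$ is encoded by two bits per pair in $E$, and the circuit enforces a fixed dummy value on the pairs that $W$ separates. This gives the acyclicity sum of the cell. By \eqref{eq:win}, these sums add up to $\win(x)$.
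\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Apply Proposition~\ref{prop:win} to the switch game of Section~\ref{sec:switch}. By \eqref{eq:gamma} and the monotonicity of $\gamma$,
\[
b_j(s)=\sum_C[s\in C,\ |C|=j+1]\,\win(x^C)-\sum_C[s\notin C,\ |C|=j]\,\win(x^C).
\]
The vector $x^C$ and the two conditions are computed from the bits of $C$ by circuits of size $O(N)$; for counting in linear size, see \cite[Chapter~3]{Wegener}. Each of the two sums can thus be evaluated cell by cell using Lemma~\ref{lem:oracle}. This takes $O(n^2)$ oracle calls per cell for all $s$ and $j$ together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q$ and $d$ be bounded. For each fixed $k$, the oracle instances have $O(n)$ vertices. Theorems~\ref{thm:oracle} and~\ref{thm:reduction} then give the running time $2^{O(n\log k/k)+o(n)}$. Running the algorithms for $k=2,\dots,n+1$ in parallel, and stopping with the first result, takes time $2^{o(n)}$. The responsibility values follow from \eqref{eq:shapley}.
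\end{proof}

\begin{remark}
The proof uses only that $x^C$ is computed by a circuit of linear size. It therefore also covers block responsibility \cite{Actors,Beyond}, with $n$ still denoting the number of states. Summing $\win(x)$ over all $x$ gives the winning probability in the random arenas of \cite{Random}. For a fixed number of colours, this takes time $2^{o(N)}$.
\end{remark}

\begin{remark}
Any proof of Theorem~\ref{thm:main} yields a subexponential algorithm for 3-SAT, so some result like Theorem~\ref{thm:oracle} is unavoidable. The argument follows the NP-hardness proofs of \cite{Mascle,Beyond}. After a linear increase in size, every clause of a 3-CNF is entirely positive or entirely negative.

Take sinks $\mathit{good}$ and $\mathit{bad}$, the objective of reaching $\mathit{good}$, and $\rho=\sinit\,\mathit{bad}^\omega$. Each variable, and a further state $s$, leads to both sinks. Each clause leads to its variables. The state $\sinit$ leads to $\mathit{bad}$ and to a state $a$. The state $a$ leads to $\mathit{good}$, to all positive clauses and to a state $b$. The state $b$ leads to $\mathit{bad}$, to all negative clauses and to $s$.

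If $(C,s)$ is switching in the pessimistic setting, then $a\notin C$ and $b\in C$. Moreover, Sat wins from all positive clauses and loses from all negative ones. Setting exactly the variables in $C$ to true thus satisfies the formula. Conversely, the true variables of a satisfying assignment, the positive clauses, $\sinit$ and $b$ form a switching pair with $s$. The number of states is linear in the size of the formula.
\end{remark}

\section{Computing responsibility values after refinement}

The refinement algorithm of \cite{Beyond} returns the set of responsible states. Their values are then found by enumerating the subsets of this set. The second stage can also be made subexponential.

\begin{corollary}\label{cor:refine}
Fix an $\omega$-regular objective. Given a set $R$ of $r$ states that contains all states with positive pessimistic responsibility, all pessimistic responsibility values can be computed in time $2^{o(r)}n^{O(1)}$.
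\end{corollary}

\begin{proof}
For each state outside $R$, keep a single transition, chosen among those that the state keeps when it is not in the coalition. Let $\gamma'$ be the resulting function on the subsets of $R$. Fixing these choices can only help Sat if Unsat controlled them, and can only hinder her if she did. Hence
\[
\gamma(C)\le\gamma'(C)\le\gamma(C\cup(S\setminus R))\qquad\text{for }C\subseteq R.
\]
No state outside $R$ is the second component of a switching pair, so the outer terms are equal. Removing such states as players does not change the other Shapley values. It therefore suffices to compute the Shapley values of $\gamma'$.

In the switch game for $\gamma'$, every vertex over $S\setminus R$ has one successor. Follow the successors from such a vertex. If the path reaches a vertex over $R$, let $t$ be the first one and let $j$ be the greatest colour seen before it. Replace the starting vertex by a vertex $(t,j)$ of colour $j$ whose only successor is $t$. Otherwise the path ends in a cycle. In that case, replace the starting vertex by a sink that has the greatest colour of the cycle.

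These replacements preserve the winner from the initial vertex. They leave at most $qr(d+2)+d+1$ vertices, and the owners of the new vertices are irrelevant. The proofs of Theorems~\ref{thm:reduction} and~\ref{thm:main} now apply with $N=O(r+1)$.
\end{proof}

\section{Conclusion}

The hardness results for backward responsibility do not force an enumeration of all coalitions. Combined with the counting algorithm of \cite{Ring}, our reduction computes exact values in time $2^{o(n)}$ for every fixed $\omega$-regular objective and every transition relation. The bound is asymptotic, and we do not claim that the algorithm is competitive with refinement on practical models.

The oracle instances grow linearly with the number of colours. Whether parity objectives with an unrestricted number of colours admit a subexponential algorithm remains open. It is also open whether the responsible states themselves can be found in time $2^{o(r)}n^{O(1)}$ when there are only $r$ of them.

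\end{document}
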